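# A Reciprocal Information Matrix Prior with Frequentist Coverage for Logistic Regression with More Gaussian Covariates than Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number of covariates $p$ exceeds the sample size $n$, the likelihood is flat in $p-n$ directions, and it is unclear whether any prior can be called noninformative. We study this question for logistic regression without an intercept, with centered Gaussian covariates of known covariance and bounded signal strength. No sparsity is assumed. Reversing the sign of the determinant exponent in the Information Matrix Ridge (IMR) prior of Gupta and Ibrahim leads us to a proper prior that needs no tuning and whose posterior is an explicit mixture of normal distributions. If $\liminf p/n>1$ and $p=o(n^2)$, its credible intervals have asymptotically exact coverage for every linear contrast, under joint sampling of covariates and responses. If also $p/n\to\infty$, they are efficient for contrasts of size $o(\sqrt{n/p})$. Beyond $p=o(n^2)$, no method estimates all detectable contrasts with vanishing relative error. Finally, when $n\ll p\ll n^2$, every proper prior that ignores the design has, in the worst case, either an error of constant order or an error too large by a factor of order $\sqrt{p/n}$. The same holds for the centered IMR prior with $c_0\ge1$ on whitened covariates.

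**Keywords:** Bernstein–von Mises theorem; Credible interval; Design-dependent prior; Fisher information; Probability matching prior

## 1 Introduction

In a regression with $p>n$, a proper prior restores a proper posterior, but it may also determine the conclusions. Gupta and Ibrahim (2009) asked for a prior in this setting that (i) has prior and posterior moments, (ii) lets the data govern the inference, (iii) needs little specification, and (iv) is computationally manageable. For a generalized linear model with information matrix $I(\beta)=X'\Omega(\beta)X$, they proposed the IMR prior

$$\pi_{IMR}(\beta)\propto|I(\beta)+\lambda I_p|^{1/2}\exp\Big\{-\frac1{2c_0}(\beta-\mu_0)'(I(\beta)+\lambda I_p)(\beta-\mu_0)\Big\},\tag{1.1}$$

and suggested $\mu_0=0$ and $c_0\ge1$. Their theory mainly concerns (i), and their evidence for (ii) is largely numerical.

A classical way to make (ii) precise is *probability matching*: credible intervals should have their nominal frequentist coverage (Welch and Peers (1963), Datta and Mukerjee (2004)). The Bernstein–von Mises theorem gives this for generalized linear models when $p^2\ll n$ (Katsevich (2023)). Sparsity gives results for larger $p$. Examples are the theorem of Li and Lu (2026) and, in the linear model, the prior of Yang (2019), which is tailored to one coordinate. Without sparsity and with $p$ proportional to $n$, the maximum likelihood estimator is biased (Sur and Candès (2019)), and posterior marginals retain the influence of the prior (Sáenz and Sur (2026)). To our knowledge, no prior has been shown to be matching for all coefficients of a nonsparse logistic regression with $p>n$.

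We construct such a prior, determine the dimensions in which it can be useful, and show that standard priors cannot match its accuracy when $p\gg n$. Throughout, the pairs $(x_i,y_i)$, $i=1,\dots,n$, are independent, with

$$x_i\sim N_p(0,\Sigma),\qquad P(y_i=1\mid x_i)=F(x_i'\beta_0),\qquad F(t)=\frac{e^t}{1+e^t},\tag{1.2}$$

where $\Sigma$ is known and positive definite. After whitening the covariates we may, and do, take $\Sigma=I_p$. The signal strength is $\gamma=\|\beta_0\|$, and a contrast is $u'\beta$ for a nonrandom unit vector $u$. In the original coordinates, $\gamma^2=\beta_0'\Sigma\beta_0$ and $u'\Sigma^{-1}u=1$. Frequentist probabilities refer to the joint law of $(X,y)$, since $\beta_0$ is not identifiable conditionally on $X$. A prior may depend on $X$, as (1.1) does, but not on $y$, $\beta_0$ or $u$.

Our posterior is asymptotically centered at a known type of moment estimator. It rests on the identity of Brillinger (1982) and on norm estimation as in Dicker (2014) and Kong and Valiant (2018). Chen, Liu, and Mukherjee (2024) developed inference from such estimators when $p$ is proportional to $n$. We claim no novelty for the estimator. The new assertion is that Bayes' rule, with the true likelihood and a single prior, reproduces its sampling distribution in every direction.

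## 2 Reciprocal Information Matrix Priors when $p>n$

### 2.1 Connection with the IMR prior

Let $w(t)=F'(t)=\{2\cosh(t/2)\}^{-2}$, so that $\Omega(\beta)=\mathrm{diag}\{w(x_i'\beta)\}$. Put $s_i=y_i-1/2$ and $T=X's/n$. The likelihood is

$$L(\beta)=|\Omega(\beta)|^{1/2}\exp(nT'\beta).\tag{2.1}$$

This factorization also underlies the Pólya–Gamma sampler (Polson, Scott, and Windle (2013)) and the relation between logistic regression and normal discriminant analysis (Efron (1975)).

Suppose that $\mathrm{rank}(X)=n<p$. The product of the nonzero eigenvalues of $I(\beta)$ is $|XX'|\,|\Omega(\beta)|$. Hence the determinant factor in (1.1) becomes proportional to $|\Omega(\beta)|^{1/2}$ as $\lambda\downarrow0$. We use its reciprocal:

$$\pi(\beta)\propto|\Omega(\beta)|^{-1/2}\,\phi(\beta;0,A),\tag{2.2}$$

where $\phi(\cdot\,;\nu,A)$ is the $N_p(\nu,A)$ density. By (2.1), the posterior is exactly $N_p(nAT,A)$.

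The matrix $A$ governs both the center and the spread of this posterior, and the correct center depends on the unknown $\gamma$. We therefore mix over $A$. Two features of the case $p>n$ then let us adjust the spread separately. Variance can be added in the null space of $X$ without moving the center. Also, $T'(X'X)^+T=1/(4n)$ for every response vector, where $^+$ denotes the Moore–Penrose inverse. The data therefore do not update the coefficient of $(X'X)^+$ in $A$, given the other hyperparameters.

### 2.2 Specification of the mixing distribution

For $Z\sim N(0,1)$, let

$$a(\gamma)=1/E\,w(\gamma Z).$$

Gaussian integration by parts gives $ET=\beta_0/a(\gamma)$. Define $R$ on $[3,\infty)$ by

$$R(a(\gamma))=\gamma^2/a(\gamma)^2\quad(\gamma\ge0),\qquad R(\alpha)=\tfrac14-\tfrac1\alpha\quad(3\le\alpha\le4).$$

With $k=k(\alpha)=1/R'(\alpha)$ and $R=R(\alpha)$, put

$$D(\alpha)=4k(\alpha+kR)\big(\tfrac14-R\big)-\alpha^2+\frac{k^2p}{8n}.$$

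**Lemma 1.** *The function $a$ increases from $4$ to $\infty$, has a positive continuous derivative with respect to $\gamma^2$, and satisfies $a(\gamma)\le4\cosh^2(\gamma/2)$. The function $R$ is continuously differentiable with $R'>0$. For all $\alpha\ge3$,*

$$\tfrac14-R(\alpha)\ge\frac1\alpha,\qquad D(\alpha)-2k(\alpha)\ge\frac{k(\alpha)^2p}{8n}.\tag{2.3}$$

All proofs are in the Appendices. Set

$$\delta=\min(1,\sqrt p/n),\qquad\varepsilon=\sqrt\delta,\qquad\tau(\alpha)=\{D(\alpha)-2k(\alpha)\}/n.$$

Let $G_\alpha$ be the gamma distribution with mean $\varepsilon$ and variance $\tau(\alpha)$. Let $N$ be the orthogonal projection onto the null space of $X$, and define

$$A(\alpha,b)=\frac1n\Big\{(\alpha-\varepsilon)I_p+bp\,(X'X)^++\Big(\frac{\alpha^2}4-\alpha\Big)_+\frac p{p-n}\,N\Big\}.$$

The *Reciprocal Information Matrix* (RIM) prior is

$$\pi_{RIM}(\beta)\propto|\Omega(\beta)|^{-1/2}\int_3^n\!\!\int_0^\infty\phi\big(\beta;0,A(\alpha,b)\big)\exp\Big\{-\frac{p(\alpha+b)}8-\frac n2\int_4^\alpha R(t)\,dt\Big\}G_\alpha(db)\,d\alpha.\tag{2.4}$$

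It is determined by the whitened design. In particular, it requires no bound on the signal strength.

### 2.3 The posterior and existence of the MGFs

Let $\hat\rho=\|T\|^2-p/(4n)$ and $M=(p/n)X'(XX')^{-1}s$.

**Theorem 1.** *Let $p>n\ge4$ and $\mathrm{rank}(X)=n$. The RIM prior is proper, and its prior and posterior moment generating functions (MGFs) are finite near the origin. An exact posterior draw is obtained as follows.*

1. *Draw $\alpha$ from the log-concave density on $[3,n]$ proportional to $\exp[\frac n2\int_4^\alpha\{\hat\rho-R(t)\}\,dt]$.*
2. *Draw $b$ from $G_\alpha$.*
3. *Draw $\beta$ from $N_p\big((\alpha-\varepsilon)T+bM,\ A(\alpha,b)\big)$.*

No Markov chain is needed. After one singular value decomposition of $X$, each draw costs two univariate simulations and $O(np)$ operations.

## 3 Frequentist Properties of the RIM Posterior

### 3.1 Characterization of coverage

Let $\hat\alpha$ be the mode of the density in step 1 of Theorem 1, and let $\hat\beta=\hat\alpha T$. With $a=a(\gamma)$, define

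$$V=V(u,\beta_0)=\frac1n\Big\{\frac{a^2}4+\frac{D(a)}{a^2}(u'\beta_0)^2\Big\}.\tag{3.1}$$

For bounded $\gamma$ and $p>n$, Lemma 1 shows that $\sqrt V$ has the order of $n^{-1/2}+|u'\beta_0|\sqrt p/n$. Write $\Pi(\cdot\mid X,y)$ for the posterior and $\Phi$ for the standard normal distribution function.

**Theorem 2.** *Assume (1.2), and let $n\to\infty$ with $\liminf p/n>1$ and $p/n^2\to0$. Fix $\Gamma<\infty$. Under the RIM prior, uniformly over $\|\beta_0\|\le\Gamma$ and $\|u\|=1$,*

$$\sup_{t\in\mathbb R}\Big|\Pi\big(u'(\beta-\hat\beta)\le t\sqrt V\mid X,y\big)-\Phi(t)\Big|\to0\quad\text{in probability},\tag{3.2}$$

$$u'(\hat\beta-\beta_0)/\sqrt V\to N(0,1)\quad\text{in distribution}.\tag{3.3}$$

**Corollary 2.1.** *Under the same conditions, and with the same uniformity,*

$$P\big\{\Pi(u'\beta\le u'\beta_0\mid X,y)\le q\big\}\to q\qquad(0<q<1).\tag{3.4}$$

*Thus one-sided and equal-tailed credible intervals have asymptotically exact coverage. The equal-tailed interval of level $1-q$ has length $2\Phi^{-1}(1-q/2)\sqrt V\{1+o_P(1)\}$.*

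The result covers zero coefficients, large coefficients, and the direction of $\beta_0$ itself.

### 3.2 Efficiency and the range of dimensions

Suppose that $u'\beta_0=0$. An oracle that knows all components of $\beta_0$ orthogonal to $u$ has Fisher information $n/a$. The RIM interval is asymptotically longer than the oracle's by the factor $\sqrt a/2\le\cosh(\gamma/2)$. This is less than $1.13$ for $\gamma\le1$, throughout the range of Theorem 2.

The next theorem shows that this factor cannot be improved when $p/n\to\infty$, and that the second term of (3.1) reflects a real difficulty. The estimators in it may be randomized and may be tailored to $u$.

**Theorem 3.** *Assume (1.2) and $p>n$, and let $u$ be a unit vector.*

(i) *Let $n\to\infty$, $p/n\to\infty$ and $\theta_n\to0$. Fix $\gamma\ge0$ and $t,\eta>0$. For any estimators $S_n$,*

$$\lim_{H\to\infty}\liminf_{n\to\infty}\ \sup P\Big\{|S_n-u'\beta_0|>\frac{t\,a(\gamma)}{2\sqrt n}\Big\}\ge2\Phi(-t),$$

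*where the supremum is over $|u'\beta_0-\theta_n|\le H/\sqrt n$ and $\big|\|\beta_0\|-\gamma\big|\le\eta$.*

(ii) *There is an absolute constant $c>0$ such that, if $0<\theta\le1$ and $n\delta^2\theta^6\le1$, every estimator $S$ satisfies*

$$\sup P\{|S-u'\beta_0|\ge c\,\theta\delta\}\ge c,$$

*where the supremum is over $\|\beta_0\|\le2$ and $\theta\le u'\beta_0\le2\theta$.*

When $n\ll p\ll n^2$ and $\theta_n=o(\sqrt{n/p})$, formula (3.1) reduces to $V\sim a^2/(4n)$ on the neighborhoods in (i). The RIM posterior is then efficient in the local minimax sense. Part (ii) shows that the term $|u'\beta_0|\sqrt p/n$ is unavoidable in the worst case for contrasts up to size $(n/p)^{1/6}$. We do not claim optimality for larger contrasts.

Let $\tilde\beta$ denote a posterior draw. Probabilities involving $\tilde\beta$ are taken over both the data and the draw. Call a sequence of priors *consistent in relative error* if $u'\tilde\beta/u'\beta_0\to1$ in probability whenever $\|\beta_0\|$ is bounded and $\sqrt n\,|u'\beta_0|\to\infty$. This asks that the data determine the size of every clearly detectable effect.

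**Corollary 3.1.** *Assume (1.2) and $\liminf p/n>1$. There are priors that satisfy (3.4) and are consistent in relative error if and only if $p/n^2\to0$.*

## 4 Comparison with Design-Free and IMR Priors

Call a prior *design-free* if it does not depend on the observed $X$. It may depend on $n$, $p$ and $\Sigma$. Gaussian, Laplace, horseshoe and spike-and-slab priors, with arbitrary proper hyperpriors not involving $X$, are examples.

**Theorem 4.** *There are absolute constants $C_0,c>0$ with the following property. Assume (1.2) with $\Sigma=I_p$ and $p\ge C_0n$. Take any proper design-free prior, or the IMR prior with $\mu_0=0$ and any nonrandom $\lambda>0$ and $c_0\ge1$. Then, for some $\beta_0$ with $1/2\le\|\beta_0\|\le2$, at least one of the following holds.*

(a) *For $u=\beta_0/\|\beta_0\|$, $\;P(u'\tilde\beta\le u'\beta_0/2)\ge1/4$.*

(b) *For some unit vector $u$ with $u'\beta_0=0$, $\;P(|u'\tilde\beta|\ge c\delta)\ge1/4$.*

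**Corollary 4.1.** *If $p/n\to\infty$ and $p/n^2\to0$, none of these priors satisfies $u'(\tilde\beta-\beta_0)=O_P(\sqrt V)$ uniformly over $\|\beta_0\|\le2$ and $\|u\|=1$. The RIM prior does.*

In case (a) the error is of constant order, although $V\to0$. In case (b) it exceeds $\sqrt V$ by a factor of order $\sqrt{p/n}$.

The proof explains the reversed exponent in (2.2). An accurate posterior must give the normalized margins $2s_ix_i'\tilde\beta/\|\tilde\beta\|$ large positive values. The logistic likelihood is nearly constant once a margin is positive, so it cannot force this. The IMR determinant favors small margins, whereas $|\Omega(\beta)|^{-1/2}$ rewards large ones.

## 5 Discussion

In model (1.2), with $p/n$ bounded away from one from above and $p=o(n^2)$, the RIM prior has all four properties sought by Gupta and Ibrahim (2009), with (ii) understood as probability matching for linear contrasts. Theorem 4 supports their decision to build the design into the prior. It also shows that their particular construction does not suffice when $p\gg n$.

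The results have definite limits. The construction uses Gaussian covariates and a known covariance. Inference without sparsity requires restrictions on the covariate distribution even in the linear model (Bradic, Fan, and Zhu (2022)), but weaker restrictions may suffice. The guarantee also concerns linear contrasts only. A posterior variance of order $1/n$ in each of $p$ coordinates makes $\|\tilde\beta\|^2$ large when $p\gg n$, so posterior draws should not be used to estimate the signal strength.

The case $p\le n$ is not covered. We also do not know whether a matching prior can be exactly efficient when $p/n$ has a finite limit.

## Appendix A: Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Put $q=\gamma^2$, $\omega_0(q)=Ew(\gamma Z)$ and $\omega_2(q)=EZ^2w(\gamma Z)$. The function $\omega_0$ is continuously differentiable on $[0,\infty)$, with $\omega_0'=Ew''(\gamma Z)/2$. In particular, $\omega_0(0)=1/4$ and $\omega_0'(0)=-1/16$.

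The logistic density $w$ is a mixture of $N(0,r)$ densities (Andrews and Mallows (1974)), and $\bar r=Er=\pi^2/3$. Consequently

$$\omega_0=E\{2\pi(r+q)\}^{-1/2},\qquad\omega_2=E\Big[\{2\pi(r+q)\}^{-1/2}\frac r{r+q}\Big],\qquad2q\omega_0'=\omega_2-\omega_0.$$

Thus $\omega_0'<0$ and $\omega_0\to0$. The mixture representation also makes $t\mapsto w(\sqrt t)$ convex, so $\omega_0\ge w(\gamma)$. This proves the statements about $a=1/\omega_0$.

Since $(q\omega_0^2)'=\omega_0\omega_2$, we have $R'(a)=\omega_0^3\omega_2/(-\omega_0')>0$. At $q=0$ this equals $1/16$, the left derivative of $R$ at $4$. Hence $R$ is continuously differentiable.

In the formula for $\omega_2$, one factor decreases in $r$, and the other is increasing and concave. Chebyshev's association inequality and Jensen's inequality give $\omega_2\le\omega_0\bar r/(\bar r+q)$. Therefore, for $q>0$ and by continuity at $q=0$,

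$$a^2R'(a)=\frac{2q\omega_0\omega_2}{\omega_0-\omega_2}\le2\omega_0\bar r\le\frac{\pi^2}6<2.$$

Next, $1/4=w+(F-1/2)^2$. By the Cauchy–Schwarz inequality,

$$\tfrac14\ge\omega_0+\big[EZ\{F(\gamma Z)-\tfrac12\}\big]^2=\frac1a+R(a).$$

For $\alpha\ge4$ we have $R\ge0$, and the last two displays give $D-2k-k^2p/(8n)\ge4k-\alpha^2-2k\ge0$. For $3\le\alpha\le4$ we have $k=\alpha^2$ and $1/4-R=1/\alpha$, so the same difference equals $\alpha^3-3\alpha^2\ge0$. ∎

**Proof of Theorem 1.** We have $NT=0$, $p(X'X)^+T=M$ and $T'(X'X)^+T=\|s\|^2/n^2=1/(4n)$. Hence, for $A=A(\alpha,b)$,

$$nAT=(\alpha-\varepsilon)T+bM,\qquad\frac{n^2}2T'AT=\frac n2(\alpha-\varepsilon)\|T\|^2+\frac{bp}8.$$

Multiply the right side of (2.4) by (2.1) and complete the square. The result is

$$e^{-n\varepsilon\|T\|^2/2}\int_3^n\!\!\int_0^\infty\phi(\beta;nAT,A)\exp\Big[\frac n2\Big\{\alpha\hat\rho-\int_4^\alpha R(t)\,dt\Big\}\Big]G_\alpha(db)\,d\alpha.$$

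This has finite mass and gives the stated posterior. The density of $\alpha$ is log-concave because $R$ increases.

The likelihoods of the $2^n$ response vectors sum to one. The prior is therefore proper, and it is a finite mixture of the possible posteriors. Given $(\alpha,b)$, the log-MGF of the posterior at $t$ is at most $C(1+b)(\|t\|+\|t\|^2)$, where $C$ depends only on $X$. The shape and scale parameters of $G_\alpha$ are bounded on $[3,n]$. Thus every posterior MGF, and hence the prior MGF, is finite near zero. ∎

## Appendix B: Proof of Theorem 2

It suffices to consider an arbitrary sequence $(\beta_0,u)$ with $\gamma\le\Gamma$. Write

$$a=a(\gamma),\quad k=k(a),\quad\rho=R(a),\quad\mu=\beta_0/a,\quad m=u'\mu.$$

Choose a unit vector $e$ with $\mu=\sqrt\rho\,e$. The numbers $a$ stay in a compact subset of $[4,\infty)$, and $n^{-1/2}\le\delta\to0$. By (2.3),

$$nV=a^2/4+m^2D(a)\ge4+m^2k^2p/(8n).\tag{B.1}$$

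**Step 1: the sampling distribution.** The component of $x_i$ orthogonal to $e$ is Gaussian and independent of $(x_i'e,s_i)$. Since $s_i=\pm1/2$,

$$T=\mu+n^{-1/2}(\zeta e+\xi/2),\qquad\zeta=n^{-1/2}\sum_i(s_ix_i'e-\sqrt\rho),$$

where $\xi\sim N_p(0,I_p-ee')$ is independent of $\zeta$. The variable $\zeta$ has mean zero and variance $1/4-\rho\ge1/a$, and its summands have bounded third moments. It follows that

$$\hat\rho-\rho=\frac{2\sqrt\rho\,\zeta}{\sqrt n}+\frac{\|\xi\|^2-p+4\zeta^2}{4n}=O_P(\delta).$$

With probability tending to one, $\hat\alpha$ is interior to $[3,n]$ and $R(\hat\alpha)=\hat\rho$. Hence $\hat\alpha-a=k(\hat\rho-\rho)\{1+o_P(1)\}$. Now

$$u'(\hat\beta-\beta_0)=a\,u'(T-\mu)+m(\hat\alpha-a)+(\hat\alpha-a)u'(T-\mu).$$

The last term is $O_P(\delta/\sqrt n)$, and $m(\hat\rho-\rho)=O_P(\sqrt V)$ by (B.1). Thus

$$\sqrt n\,u'(\hat\beta-\beta_0)=(u'e)(a+2k\rho)\zeta+\frac a2u'\xi+\frac{km(\|\xi\|^2-p)}{4\sqrt n}+o_P(\sqrt{nV}).$$

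After standardization, $\zeta$, any one coordinate of $\xi$ in $e^\perp$, and $\|\xi\|^2$ converge jointly to independent standard normal variables. Since $m^2=(u'e)^2\rho$, the three asymptotic variances add up to

$$(u'e)^2(a+2k\rho)^2\big(\tfrac14-\rho\big)+\frac{a^2}4\{1-(u'e)^2\}+\frac{k^2m^2p}{8n}=\frac{a^2}4+m^2D(a)=nV.$$

This proves (3.3).

**Step 2: three matrix estimates.** We show that

$$u'(M-\mu)=O_P(n^{-1/2}),\qquad p\,u'(X'X)^+u=O_P(1),\qquad\frac p{p-n}u'Nu\to1\ \text{in probability}.\tag{B.2}$$

By rotation invariance, $E\{p\,u'(X'X)^+u\}=E\,\mathrm{tr}(XX')^{-1}=n/(p-n-1)$. Also, $u'Nu$ has the beta distribution with parameters $(p-n)/2$ and $n/2$. These facts give the last two assertions.

For the first, put $z=Xe$ and write $XX'=zz'+W$. The matrix $W$ is Wishart with $p-1$ degrees of freedom and is independent of $(z,s)$. For any fixed $v\ne0$, the ratio $\|v\|^2/(v'W^{-1}v)$ has the $\chi^2_{p-n}$ distribution (Muirhead (1982), Theorem 3.2.12). Apply this to $z$, $s$ and $z+s$, and use $z's/n=\sqrt\rho+O_P(n^{-1/2})$. We obtain

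$$z'W^{-1}z=\frac n{p-n}\{1+O_P(n^{-1/2})\},\qquad z'W^{-1}s=\frac n{p-n}\{\sqrt\rho+O_P(n^{-1/2})\}.$$

The Sherman–Morrison formula now gives

$$e'M=\frac pn\,\frac{z'W^{-1}s}{1+z'W^{-1}z}=\sqrt\rho+O_P(n^{-1/2}).$$

The law of $M$ is invariant under rotations fixing $e$, and $\|M\|^2\le(p/n)^2s'W^{-1}s$. For a unit vector $v\perp e$, therefore,

$$E(v'M)^2\le\frac{E\|M\|^2}{p-1}\le\frac{p^2}{4n(p-1)(p-n-2)}=O(1/n).$$

This completes the proof of (B.2).

**Step 3: the posterior distribution.** When $R(\hat\alpha)=\hat\rho$, the posterior log-density of $h=\sqrt n(\alpha-\hat\alpha)$ is, up to a constant,

$$-\frac n2\int_{\hat\alpha}^{\hat\alpha+h/\sqrt n}\{R(t)-R(\hat\alpha)\}\,dt=-\frac{h^2}{4k}+o_P(1),$$

uniformly for bounded $h$. Concavity supplies an integrable bound on the tails. Hence the posterior law of $Z_1=\sqrt n(\alpha-\hat\alpha)/\sqrt{2k}$ converges to $N(0,1)$ in probability.

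Uniformly for $\alpha$ in compact sets, $\tau(\alpha)$ has order $\delta^2$. The gamma shape parameter $\varepsilon^2/\tau(\alpha)$ therefore has order $1/\delta$ and tends to infinity. Moreover, (2.3) and continuity show that $\tau(\alpha)/\tau(a)\to1$ as $\alpha-a\to0$, uniformly in $p/n\ge1$. Thus $Z_2=(b-\varepsilon)/\sqrt{\tau(a)}$ is asymptotically standard normal and independent of $Z_1$ under the posterior.

By Theorem 1, there is a standard normal $Z_3$, independent of $(\alpha,b)$ and the data, such that

$$u'(\tilde\beta-\hat\beta)=(\alpha-\hat\alpha)u'T+(b-\varepsilon)u'M+\varepsilon\,u'(M-T)+(u'Au)^{1/2}Z_3.$$

Both $u'T$ and $u'M$ equal $m+O_P(n^{-1/2})$. Since $b\to0$ and $\alpha-a\to0$ in probability, and $a\ge4$, (B.2) gives

$$n\,u'Au=a+(a^2/4-a)+o_P(1)=a^2/4+o_P(1).$$

Consequently

$$\sqrt n\,u'(\tilde\beta-\hat\beta)=m\sqrt{2k}\,Z_1+m\sqrt{D(a)-2k}\,Z_2+\frac a2Z_3+o_P(1).$$

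The remainder is negligible under the joint law of the data and the draw. By Markov's inequality it is also negligible under the posterior, in probability. The squared coefficients sum to $nV$. Hence the standardized posterior converges weakly to $N(0,1)$ in probability, and (3.2) follows because $\Phi$ is continuous. ∎

**Proof of Corollary 2.1.** By (3.2),

$$\Pi(u'\beta\le u'\beta_0\mid X,y)=\Phi\{-u'(\hat\beta-\beta_0)/\sqrt V\}+o_P(1),$$

which is asymptotically uniform by (3.3). Also by (3.2), the posterior $q$-quantile is $u'\hat\beta+\sqrt V\{\Phi^{-1}(q)+o_P(1)\}$. ∎

## Appendix C: Proof of Theorem 3

Rotate so that $u$ is the first coordinate vector. Put $F_r(t)=EF(t+\sqrt rZ)$. Then $F_r(0)=1/2$, $F_r'(0)=1/a(\sqrt r)$ and $F_r''(0)=0$. From here on, $C$ and $c$ denote positive absolute constants whose values may change.

**Part (i).** Let $\beta_0=(\theta,\xi')'$ with $\xi\sim N(0,\gamma^2I_{p-1}/(p-1))$. If $\theta\to0$, then $\|\beta_0\|\to\gamma$ in probability. It thus suffices to prove the bound in the model mixed over $\xi$.

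Let $X_2$ consist of the last $p-1$ columns of $X$, and put $B=X_2X_2'/(p-1)$ and $r=\gamma^2\lambda_{\min}(B)$. Since $p/n\to\infty$, we have $\|B-I_n\|\to0$ and $r\to\gamma^2$ in probability. Given $X$, the vector $X_2\xi$ is distributed as the sum of independent vectors $\omega\sim N(0,\gamma^2B-rI_n)$ and $N(0,rI_n)$. Note that $\|\omega\|^2/n\to0$ in probability.

Reveal $\omega$ to the statistician, which can only make estimation easier. The law of $(X,\omega)$ is free of $\theta$. Given $(X,\omega)$, the responses are independent with success probabilities $F_r(\theta x_{i1}+\omega_i)$.

The inequalities $|F^{(j)}|\le C\min(F,1-F)$, $j=1,2,3$, pass to $F_r$ by averaging. The first three derivatives of $\log F_r$ and $\log(1-F_r)$ are therefore bounded. In particular, $J_r=(F_r')^2/\{F_r(1-F_r)\}$ is Lipschitz uniformly in $r$, and

$$\frac1n\sum_ix_{i1}^2J_r(\theta_nx_{i1}+\omega_i)\to J_{\gamma^2}(0)=\frac4{a(\gamma)^2}=:\mathcal I$$

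in probability. Taylor's formula and the conditional Lyapunov theorem show that, under $\theta_n$, the log-likelihood ratio of $\theta_n+h/\sqrt n$ to $\theta_n$ is

$$h\Delta_n-h^2\mathcal I/2+o_P(1),\qquad\Delta_n\to N(0,\mathcal I).$$

For such experiments, the local asymptotic minimax risk under a symmetric bowl-shaped loss is at least the expected loss at $N(0,1/\mathcal I)$ (van der Vaart and Wellner (1996), Theorem 3.11.5). The loss $1\{|x|>t/\sqrt{\mathcal I}\}$ gives (i).

**Part (ii).** Put $r=\delta$ and $\theta_1=\theta a(\sqrt r)/4$. By Lemma 1, $\theta_1-\theta\ge c\theta\delta$ and $\theta_1\le1.3\,\theta$. Let $P_0$ be the law of the data under $(\theta,0')'$. Let $P_1$ be the mixture of the laws under $(\theta_1,\xi')'$, where $\xi$ is $\sqrt{r/(p-1)}$ times a vector of independent signs. All these parameters lie in the stated set.

The function $K_r(t)=F_r(t\,a(\sqrt r)/4)$ agrees with $K_0=F$ at $t=0$, together with its first two derivatives. Since $\partial_rF_r=F_r''/2$, we have $|\partial_rK_r'''(t)|\le C(1+|t|)$ for $0\le r\le1$. Hence

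$$|K_r(t)-F(t)|\le Cr(|t|^3+t^4).\tag{C.1}$$

For a single covariate vector $x$ with first coordinate $x_1$, let $f_0$ and $f_\xi$ be the success probabilities under the two parameters. Let $\bar\xi$ be an independent copy of $\xi$, and put $\varrho=\xi'\bar\xi/r$.

Given $x_1$, the mean of $f_\xi$ is $K_r(\theta x_1)$ and its variance is at most $r/16$. The covariance of $f_\xi$ and $f_{\bar\xi}$ is at most $|\varrho|r/16$, by the Hermite expansion. Since $1/w(\theta x_1)\le4e^{|x_1|}$, (C.1) gives

$$E_x\frac{(f_\xi-f_0)(f_{\bar\xi}-f_0)}{f_0(1-f_0)}\le C(r^2\theta^6+r|\varrho|).$$

The variable $\varrho$ is an average of $p-1$ independent signs. Therefore

$$E_0\Big(\frac{dP_1}{dP_0}\Big)^2\le E\exp\{Cn(r^2\theta^6+r|\varrho|)\}\le2\exp\Big(Cnr^2\theta^6+\frac{Cn^2r^2}{p-1}\Big)\le C_1,$$

for an absolute constant $C_1$. For the event $\mathcal A=\{S>(\theta+\theta_1)/2\}$, this yields $P_1(\mathcal A)^2\le C_1P_0(\mathcal A)$. Hence either $P_0(\mathcal A)\ge1/(4C_1)$ or $P_1(\mathcal A^c)\ge1/2$, which proves (ii). ∎

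**Proof of Corollary 3.1.** If $p/n^2\to0$, use the RIM prior. For bounded $\gamma$, we have $\sqrt V/|u'\beta_0|\to0$ whenever $\sqrt n|u'\beta_0|\to\infty$, so Theorem 2 gives both properties. Otherwise $\delta$ is bounded below along a subsequence. Theorem 3(ii), with $\theta=n^{-1/4}$ and $S=u'\tilde\beta$, then excludes consistency in relative error. ∎

## Appendix D: Proof of Theorem 4

The main step is the following inequality. It says that conditioning an arbitrary distribution of directions on one Gaussian half-space cannot create a large margin.

**Lemma 2.** *Let $\nu$ be any finite measure on the unit sphere of $\mathbb R^p$, and let $z\sim N_p(0,I_p)$. With $0/0=0$, for $K\ge6$,*

$$E\,\frac{\nu\{v:z'v>K\}}{\nu\{v:z'v>0\}}\le2e^{-K^2/18}.$$

**Proof.** We may take $\nu$ to be a probability measure. Draw $v_1,v_2,\dots$ independently from $\nu$, and let $J$ be the first $j$ with $z'v_j>0$. The expectation equals $P(J<\infty,\ z'v_J>K)$. We bound this probability conditionally on the whole sequence $(v_j)$.

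Put $t=K/3$ and $\eta=e^{-t^2/2}$. The sets $\mathcal C_j=\{z:z'v_i\le0\text{ for all }i<j\}$ are convex and decreasing. The indices $j$ with $P(\mathcal C_j)<\eta$ therefore contribute at most $\eta$ in total.

Fix $j$ with $P(\mathcal C_j)\ge\eta$. On $\mathcal C_j$, the variable $z'v_j$ has subprobability density $\varphi(x)h(x)$, where $\varphi$ is the standard normal density and $0\le h\le1$. The function $h$ is log-concave, because marginals of log-concave functions are log-concave (Prékopa (1973)).

Since $1-\Phi(t)\le\eta/2$, there is an $x_0\le t$ with $h(x_0)\ge\eta/2$. For $x\ge2t$, log-concavity and $h\le1$ imply

$$h(x+t)\le(2/\eta)^{t/(x-x_0)}h(x)\le e^{t^2}h(x).$$

For the same $x$, we have $\varphi(x+t)\le e^{-5t^2/2}\varphi(x)$. Hence

$$P(J=j,\ z'v_j>K)=\int_{3t}^\infty\varphi h\le e^{-3t^2/2}\int_{2t}^\infty\varphi h\le e^{-3t^2/2}P(J=j).$$

Summing over $j$ and adding $\eta$ proves the lemma. ∎

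Put $z_i=2s_ix_i$. For every $\beta_0$, these vectors are independent with density $2F(z'\beta_0)\phi(z;0,I_p)\le2\phi(z;0,I_p)$, and $L(\beta)=\prod_iF(z_i'\beta)$. Write $v(\beta)=\beta/\|\beta\|$, with $v(0)=0$, and let $\tilde v=v(\tilde\beta)$.

**Step 1: the normalized margins are bounded.** We show that, for every $\beta_0$ and $i$,

$$E(z_i'\tilde v)_+\le C.\tag{D.1}$$

The posterior is proportional to $\ell_i(\beta)\nu_i(d\beta)$, where $\nu_i$ is a finite measure depending only on the other observations. For a design-free prior, $\ell_i=F(z_i'\beta)$. In that case, put $f\equiv1$ and let $\mathcal E$ be the sure event.

For the IMR prior, let $B_i=\lambda I_p+\sum_{j\ne i}w(x_j'\beta)x_jx_j'$ and $t=z_i'\beta$. The matrix determinant lemma gives

$$\ell_i(\beta)=F(t)\{1+w(t)x_i'B_i^{-1}x_i\}^{1/2}\exp\{-t^2w(t)/(2c_0)\}.$$

If $N_i$ projects onto the null space of the other rows, then for every $\beta$,

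$$\|N_ix_i\|^2\le\lambda\,x_i'B_i^{-1}x_i\le\|x_i\|^2.$$

Let $\mathcal E=\{\|N_ix_i\|^2\ge p/4,\ \|x_i\|^2\le2p\}$. For $p\ge2n$, chi-square tail bounds give $P(\mathcal E^c)\le2e^{-cp}$. Put $f(t)=\{1+pw(t)/\lambda\}^{1/2}$, and note that $t^2w(t)\le1$.

In both cases $f$ is nonincreasing on $[0,\infty)$. On $\mathcal E$, we have $cf(z_i'\beta)\le\ell_i(\beta)\le Cf(z_i'\beta)$ whenever $z_i'\beta>0$. Consequently

- $\ell_i(\beta)\le Cf(K\|\beta\|)$ when $z_i'v(\beta)>K$, and
- $\ell_i(\beta)\ge cf(K\|\beta\|)$ when $0<z_i'v(\beta)\le K$.

Let $\nu$ be the image under $v$ of the measure $f(K\|\beta\|)\nu_i(d\beta)$ on $\{\beta\ne0\}$. It is independent of $z_i$, and on $\mathcal E$,

$$\Pi\{z_i'v(\beta)>K\mid X,y\}\le C\,\frac{\nu\{v:z_i'v>K\}}{\nu\{v:z_i'v>0\}}.$$

Lemma 2 and the bound on the density of $z_i$ give $P(z_i'\tilde v>K,\ \mathcal E)\le Ce^{-K^2/18}$ for $K\ge6$. Integrating over $K$, and using $E(\|z_i\|1_{\mathcal E^c})\le C$, proves (D.1).

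**Step 2: the posterior direction is poorly aligned with the truth.** Now draw $\beta_0\sim N_p(0,I_p/p)$, leaving the statistician's prior unchanged. Given the data, $\beta_0$ is independent of $\tilde v$ and has density proportional to $e^{-p\|\beta\|^2/2}\prod_iF(z_i'\beta)$. Integration by parts gives

$$E(\beta_0\mid X,y)=\frac1p\sum_iz_i\,E\{F(-z_i'\beta_0)\mid X,y\}.$$

The Hessian of the negative log-density is at least $pI_p$, so the conditional covariance is at most $I_p/p$ (Brascamp and Lieb (1976)). Since $0\le F\le1$, (D.1) yields

$$E(\tilde v'\beta_0)_+\le\frac1p\sum_iE(z_i'\tilde v)_++\frac1{\sqrt p}\le\frac{Cn}p+\frac1{\sqrt p}\le\frac C{\delta\sqrt p}.\tag{D.2}$$

**Step 3: the alternative.** For $C_0$ large, the event $1/2\le\|\beta_0\|\le2$ has probability at least $0.99$. Suppose that (a) fails for every such $\beta_0$. By (D.2) and Markov's inequality, there is an absolute constant $C_2$ such that, with probability at least $0.6$,

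$$\tfrac12\le\|\beta_0\|\le2,\qquad\tilde\beta'\beta_0>\tfrac18,\qquad\tilde v'\beta_0\le\frac{C_2}{\delta\sqrt p}.$$

On this event, $\|\tilde\beta\|\ge\delta\sqrt p/(8C_2)$. Since $\delta\sqrt p=\min(\sqrt p,\,p/n)$, increasing $C_0$ ensures that $0<\tilde v'\beta_0\le1/4$. The component of $\tilde\beta$ orthogonal to $\beta_0$ then has length at least $\|\tilde\beta\|/2$.

Finally, draw $u$ uniformly from the unit sphere of $\beta_0^\perp$. For any fixed $d\in\beta_0^\perp$, we have $P\{|u'd|\ge\|d\|/(4\sqrt p)\}\ge1/2$. Thus, with probability at least $0.3$, both $1/2\le\|\beta_0\|\le2$ and $|u'\tilde\beta|\ge\delta/(64C_2)$. Some fixed pair $(\beta_0,u)$ must therefore satisfy (b). ∎

Corollary 4.1 follows from Theorems 2 and 4. Indeed, $V\to0$ uniformly, $\sqrt V=O(n^{-1/2})$ when $u'\beta_0=0$, and $\delta\sqrt n=\sqrt{p/n}\to\infty$.
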